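\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The minimax detection boundary for arbitrary dictionaries\\ in statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of one of $N$ possible signals from indirect observations in Gaussian white noise of level $\sigma$. Pohlmann, Werner and Munk showed that the detection boundary is $\sqrt{2\sigma^2\log N}$ if the image of each signal is positively correlated with very few others. We treat the problem without any assumption on the operator or the dictionary. The minimax type II error is expressed, with the sharp constant in the exponent, through the Gaussian widths of sub-dictionaries. We give necessary and sufficient conditions for distinguishability and for indistinguishability, which locate both transitions up to an additive term of order $\sigma$. Whenever a detection boundary exists, it equals $\sqrt{2\sigma^2\log m}$, where $m$ is the size of the largest sub-dictionary whose squared width is within $1$ of that of an orthonormal system of the same size. It does exist if each image is positively correlated with at most $N^{1/2+o(1)}$ others, and the exponent $1/2$ is optimal. The examples include wavelets on many scales and non-negative inclusions in tomography.
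\end{abstract}

\textit{Keywords:} Minimax signal detection, statistical inverse problems, Gaussian width, sharp thresholds.

\textit{AMS classification numbers:} 62F03, 62C20, 60G15, 60G70, 65J22.

\section{Introduction}

Indirect measurements tend to make different objects look alike. In computerized tomography, for instance, two small inclusions with disjoint supports are orthogonal, but their sinograms are positively correlated, because some rays pass through both. A search for an inclusion at an unknown position is therefore a search among correlated candidates, and one would like to know how many of them really count.

We study this question in the model
\begin{equation}\label{eq:model}
Y_\sigma=Af+\sigma\xi ,
\end{equation}
where $A:\X\to\Y$ is a known bounded linear operator between real or complex Hilbert spaces, $\sigma>0$, and $\xi$ is Gaussian white noise. Let $(u_k)_{k\in I_\sigma}$ be a dictionary of $N_\sigma=|I_\sigma|<\infty$ possible anomalies with $Au_k\neq0$. We test
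\begin{equation}\label{eq:test}
H_0:f=0\quad\text{against}\quad H_{1,\sigma}:f=\delta\,\frac{u_k}{\|Au_k\|_\Y}\ \text{ for some }k\in I_\sigma\text{ and }|\delta|\ge\mu_\sigma .
\end{equation}

Pohlmann, Werner and Munk \cite[Theorems 3.1 and 3.2]{pwm} proved that the critical value of $\mu_\sigma$ lies asymptotically between
\begin{equation}\label{eq:pwm}
\sqrt{2\sigma^2\log N_\sigma^*}\qquad\text{and}\qquad\sqrt{2\sigma^2\log N_\sigma}.
\end{equation}
Here $N_\sigma^*$ is the largest number of images $Au_k$ whose pairwise inner products have non-positive real part. The two bounds agree if
\[
M_\sigma=\max_{k\in I_\sigma}\#\{l\in I_\sigma:\Re\langle Au_k,Au_l\rangle_\Y>0\}
\]
is $N_\sigma^{o(1)}$, see \cite[Corollary 3.3]{pwm}. In general, neither bound is sharp. In the tomography example we even have $N_\sigma^*=1$.

\subsection{Aim of the paper}

Our aim is to close the gap in \eqref{eq:pwm} for every operator and every dictionary. For a non-empty set $S\subseteq I_\sigma$, let
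\[
w(S)=\E\max_{k\in S}\frac{|\xi(Au_k)|}{\|Au_k\|_\Y}
\]
be its Gaussian width, and let $w_m$ be the width of $m$ orthogonal images. We show that the difficulty of \eqref{eq:test} is governed by the function
\begin{equation}\label{eq:tau}
\tau_\sigma(a)=\min_{\emptyset\ne S\subseteq I_\sigma}\Big(w_{|S|}^2-w(S)^2+\big(a-w(S)\big)_+^2\Big)^{1/2}.
\end{equation}

At any fixed level, the minimax type II error is $\exp(-(\frac12+o(1))\tau^2)$ as $\tau=\tau_\sigma(\mu_\sigma/\sigma)\to\infty$. The error term is non-asymptotic and does not depend on $A$, on the dictionary or on its size. Moreover, both errors of a test can tend to zero if and only if $\tau\to\infty$ (Theorem \ref{thm:main}). At the other end, and apart from the trivial regime $\mu_\sigma/\sigma\to0$, all tests are asymptotically powerless if and only if $\tau_\sigma(\mu_\sigma/\sigma+x)\to0$ for every fixed $x$ (Theorem \ref{thm:indist}). Together, these results say exactly when a detection boundary exists and what it is, including the constant (Corollary \ref{cor:boundary}).

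We then return to conditions on the correlations. A detection boundary exists as soon as $M_\sigma\le N_\sigma^{1/2+o(1)}$, and first-order asymptotics of the widths then suffice to identify it. If $M_\sigma\le N_\sigma^{1/2-c}$, the whole transition takes place in a window of width $O(\sigma)$ (Corollary \ref{cor:half}). For every exponent larger than $1/2$ there are dictionaries without a detection boundary.

\subsection{Connection to existing literature}

The theory of minimax testing in Gaussian models, including the case of orthogonal signals, is developed in \cite{is}. For inverse problems with alternatives described by the singular value decomposition we refer to \cite{iss,llm}. The setting \eqref{eq:test} is taken from \cite{pwm}, which is the closest earlier work.

For correlated signals, the usual lower bound is the second moment of a likelihood ratio, that is, an exponential moment of the inner product of two random signals \cite{achz}. Addario-Berry, Broutin, Devroye and Lugosi \cite{abdl} studied general combinatorial classes of signals. They obtained upper bounds from the expected maximum over the whole class, and lower bounds from overlaps, metric entropy and random subclasses. These bounds do not match in general. Recently, Abdalla, Paouris and Vershynin \cite{apv} investigated the critical radius for general signal sets. In the Bayesian setting they describe its order through a norm of the overlap, under a regularity condition on the prior. Conditional second moments give sharp constants when the overlap has sufficiently light tails, see \cite{pwb} and, for the related all-or-nothing phenomenon in estimation, \cite{nwz}. We are not aware of an earlier result which identifies the sharp constant for all dictionaries.

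Several ideas in our proofs come from elsewhere. Gaussian fields whose expected maximum agrees to first order with that of independent variables are called extremal. Their maxima are known to be superconcentrated \cite{chatterjee}, see also \cite{cdd,dez}. Lemma \ref{lm:quantile} is a quantitative statement of this kind, and it uses Ehrhard's inequality in the manner of \cite{pv}. Replacing a prior by a random sample from it is the random coding argument of information theory, cf.\ \cite{hv}. Reverse hypercontractivity was applied to testing problems in \cite{lvv}. A qualitative relative of Theorem \ref{thm:window} is Shamov's convergence theorem for uniformly integrable Gaussian multiplicative chaos \cite{shamov}. For other relations between weak and strong detection in Gaussian models, see \cite{nw}.

\subsection{Outline}

Section \ref{sec:prelim} fixes the model and the terminology. Section \ref{sec:general} states the results for arbitrary dictionaries, and Section \ref{sec:weak} treats weakly correlated dictionaries and examples. A short discussion follows in Section \ref{sec:disc}. The proofs are collected in Section \ref{sec:proofs}.

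\section{Preliminaries}\label{sec:prelim}

\subsection{Detailed model assumptions}

Let $\K\in\{\R,\C\}$ be the scalar field, and put
\[
v_k=\frac{Au_k}{\|Au_k\|_\Y},\qquad \rho_{kl}=\langle v_k,v_l\rangle_\Y,\qquad V=\operatorname{span}_\K\{v_k:k\in I_\sigma\}.
\]
The restriction of \eqref{eq:model} to $V$ is sufficient for \eqref{eq:test}. It can be written as $Af+\sigma Z$, where $Z$ is a standard Gaussian vector in the real Euclidean space $(V,\Re\langle\cdot,\cdot\rangle_\Y)$. Each $X_k=\langle Z,v_k\rangle_\Y$ has the law of a variable $G$ which is standard normal if $\K=\R$, and has independent standard normal real and imaginary parts if $\K=\C$. This is the normalization of \cite{pwm}. The $v_k$ may be linearly dependent.

\subsection{Notation}

We write $\Phi$ for the standard normal distribution function, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Limits refer to $\sigma\to0$ unless stated otherwise, and $a_\sigma\asymp b_\sigma$ means $a_\sigma/b_\sigma\to1$.

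For $S\subseteq I_\sigma$ let $T_S=\max_{k\in S}|X_k|$, so that $w(S)=\E T_S$. The \emph{deficit} of $S$ is
\[
D(S)=w_{|S|}^2-w(S)^2 .
\]
It is non-negative by \v{S}id\'ak's inequality \eqref{eq:sidak}, and it vanishes for orthonormal systems, in particular for singletons. For $\Delta>0$ we define the \emph{effective cardinality} and the associated amplitude by
\[
N_\sigma(\Delta)=\max\{|S|:\emptyset\neq S\subseteq I_\sigma,\ D(S)\le\Delta\},\qquad b_\sigma(\Delta)=\sqrt{2\log N_\sigma(\Delta)} .
\]

\subsection{Testing and distinguishability}

Consider \eqref{eq:test} with $\mu_\sigma=\mu$. The type II error of a test always means its supremum over the alternative. We denote by $\beta_{\sigma,\alpha}(\mu)$ the smallest type II error of a test of level $\alpha$, and by $\gamma_\sigma(\mu)$ the smallest sum of the type I and the type II error. Both are non-increasing in $\mu$ and non-decreasing in $I_\sigma$.

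The hypotheses are \emph{distinguishable} if $\gamma_\sigma(\mu_\sigma)\to0$, and \emph{indistinguishable} if $\gamma_\sigma(\mu_\sigma)\to1$. We call $(\mu_\sigma^*)_{\sigma>0}$ a \emph{detection boundary} if, for every $\eps\in(0,1)$,
\[
\gamma_\sigma\big((1+\eps)\mu_\sigma^*\big)\to0\qquad\text{and}\qquad\gamma_\sigma\big((1-\eps)\mu_\sigma^*\big)\to1 .
\]

\section{Results}

\subsection{Alternatives given by arbitrary collections of functions}\label{sec:general}

In this section nothing is assumed about $A$ or $(u_k)_{k\in I_\sigma}$.

\subsubsection{Upper and lower bounds for the type II error}

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that for all $\mu,\sigma>0$ and $\tau=\tau_\sigma(\mu/\sigma)$,
\begin{equation}\label{eq:main}
\tau-C_\alpha\sqrt{\log(2+\tau)}\ \le\ \sqrt{2\log\frac1{\beta_{\sigma,\alpha}(\mu)}}\ \le\ \tau+C_\alpha .
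\end{equation}
In particular, $\gamma_\sigma(\mu_\sigma)\to0$ if and only if $\tau_\sigma(\mu_\sigma/\sigma)\to\infty$.
\end{theorem}

At a fixed level, the whole dictionary is thus about as hard to detect as a single known signal with signal-to-noise ratio $\tau$. For orthogonal images, $\tau=(\mu/\sigma-w_{N_\sigma})_+$. In general, \eqref{eq:tau} balances two requirements on a sub-dictionary: its noise maximum should reach the amplitude of the signal, and it should do so with few redundant elements.

\subsubsection{A criterion for indistinguishability}

If $\mu_\sigma/\sigma\to0$, then not even a known signal can be detected. The next theorem covers the remaining case.

\begin{theorem}\label{thm:indist}
Assume that $\liminf\mu_\sigma/\sigma>0$. Then $\gamma_\sigma(\mu_\sigma)\to1$ if and only if $\tau_\sigma(\mu_\sigma/\sigma+x)\to0$ for every $x>0$.
\end{theorem}

\subsubsection{The detection boundary}

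In terms of the effective cardinality, the two theorems read as follows.

\begin{corol}\label{cor:boundary}
Assume that $\liminf\mu_\sigma/\sigma>0$.
\begin{itemize}
\item[(1)] $\gamma_\sigma(\mu_\sigma)\to0$ if and only if $\mu_\sigma/\sigma-b_\sigma(\Delta)\to+\infty$ for every $\Delta>0$.
\item[(2)] $\gamma_\sigma(\mu_\sigma)\to1$ if and only if $\mu_\sigma/\sigma-b_\sigma(\Delta)\to-\infty$ for every $\Delta>0$.
\item[(3)] A detection boundary exists if and only if $N_\sigma(1)\to\infty$ and $\log N_\sigma(\Delta)\asymp\log N_\sigma(1)$ for every $\Delta>0$. In this case
\[
\mu_\sigma^*\asymp\sqrt{2\sigma^2\log N_\sigma(1)} .
\]
\end{itemize}
\end{corol}

\paragraph{Remark:} Theorems \ref{thm:main} and \ref{thm:indist} extend to infinite sets $I_\sigma$ if randomized tests are admitted and \eqref{eq:tau} is read as an infimum over finite sets $S$. Indeed, the set of tests is weak-$*$ compact, and each error probability is weak-$*$ continuous. Hence $\beta_{\sigma,\alpha}$ and $\gamma_\sigma$ are the suprema of their values over finite sub-dictionaries, to which the theorems apply. This covers linear spans and sparse combinations of the $u_k$ when the size of $f$ is measured by $\|Af\|_\Y$.

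\subsection{Alternatives given by weakly correlated collections}\label{sec:weak}

Corollary \ref{cor:boundary} involves the widths to high precision. Much less information is needed if the correlations are moderate. We measure them by
\[
B_\sigma=\max_{k\in I_\sigma}\sum_{l\in I_\sigma}|\rho_{kl}|^2\qquad\text{and}\qquad R_\sigma=\frac{N_\sigma^2}{\sum_{k,l\in I_\sigma}|\rho_{kl}|^2}\ \ge\ \frac{N_\sigma}{B_\sigma}.
\]

\subsubsection{Lower bounds}

We first record what a truncated second moment gives.

\begin{lemma}\label{lm:rank}
We have $B_\sigma\le4M_\sigma$. If $R_\sigma\to\infty$, then, uniformly in $\mu>0$,
\[
\Phi\big(\sqrt{2\log R_\sigma}-\mu/\sigma\big)-o(1)\ \le\ \gamma_\sigma(\mu)\ \le\ \Phi\big(\sqrt{2\log N_\sigma}-\mu/\sigma\big)+o(1).
\]
\end{lemma}

Applied to a sub-dictionary that attains $N_\sigma^*$, the lemma gives back the lower bound in \eqref{eq:pwm}. The following non-asymptotic bound reaches beyond $\sqrt{2\log R_\sigma}$.

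\begin{theorem}\label{thm:window}
For every $c\in(0,1)$ there is a constant $C_c$ with the following property. Let $S\subseteq I_\sigma$ have $m$ elements, and assume that $m^{-2}\sum_{k,l\in S}|\rho_{kl}|^2\le m^{-c}$. Then
\[
\gamma_\sigma\Big(\sigma\big(\sqrt{2\log m}-x\big)\Big)\ge1-2e^{-x^2/C_c}\qquad\text{whenever}\quad C_c\big(1+\sqrt{D(S)}\big)\le x<\sqrt{2\log m}.
\]
\end{theorem}

\subsubsection{Existence of the detection boundary}

\begin{corol}\label{cor:half}
Assume that $N_\sigma\to\infty$, and let $c\in(0,1/2)$ be fixed.
\begin{itemize}
\item[(1)] If $B_\sigma\le N_\sigma^{1/2+o(1)}$, then a detection boundary exists. It satisfies $\mu_\sigma^*\asymp\sqrt{2\sigma^2\log N_\sigma(\Delta_\sigma)}$ for every family with $1\le\Delta_\sigma=o(\log N_\sigma)$.
\item[(2)] If $B_\sigma\le N_\sigma^{1/2-c}$, then $\gamma_\sigma(\mu_\sigma)\to0$ if and only if $\mu_\sigma/\sigma-b_\sigma(1)\to+\infty$, and $\gamma_\sigma(\mu_\sigma)\to1$ if and only if $\mu_\sigma/\sigma-b_\sigma(1)\to-\infty$.
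\item[(3)] If $R_\sigma\ge N_\sigma^{c}$, then $\sqrt{2\sigma^2\log N_\sigma}$ is a detection boundary if and only if $w(I_\sigma)\asymp\sqrt{2\log N_\sigma}$.
\end{itemize}
\end{corol}

By Lemma \ref{lm:rank}, parts (1) and (2) also hold with $M_\sigma$ in place of $B_\sigma$.

\subsubsection{Examples}

The first two examples need only Lemma \ref{lm:rank}. The last two show what changes under stronger correlation.

\subsubsection*{Wavelets on many scales}

Let $(u_k)$ be the wavelets of a wavelet-vaguelette decomposition of $A$. Such decompositions exist for integration, for the Radon transform and for certain convolutions, see \cite{donoho} and \cite[Section 3.2.3]{pwm}. Then $(v_k)$ is a Riesz sequence, so $B_\sigma$ is bounded. For any index sets with $N_\sigma\to\infty$, on any number of scales, it follows that
\begin{equation}\label{eq:profile}
\gamma_\sigma(\mu)=\Phi\big(\sqrt{2\log N_\sigma}-\mu/\sigma\big)+o(1)\qquad\text{uniformly in }\mu>0.
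\end{equation}
Alternatives on several scales are named in \cite[Section 5]{pwm} as a case not covered by the corollary there.

\subsubsection*{Radon transform}

Let $A$ be the Radon transform from $L^2$ of the unit disc to $L^2(\R\times[0,\pi))$, with $\K=\R$. Then $\langle Au,Au'\rangle_\Y=\iint u(x)u'(y)|x-y|^{-1}dx\,dy$. Fix a bounded, compactly supported, non-zero function $\varphi\ge0$, and let $h_\sigma\to0$. Consider all inclusions $u_k=\varphi(\cdot/h_\sigma-k)$, $k\in\mathbb Z^2$, that are supported in the disc. We have $0<\rho_{kl}\le C_\varphi/(1+|k-l|)$. Thus $N_\sigma^*=1$ and $M_\sigma=N_\sigma$, but $B_\sigma=O(\log N_\sigma)$, and \eqref{eq:profile} holds again.

\subsubsection*{A boundary strictly between the bounds \eqref{eq:pwm}}

Let the vectors $e_i,e_{ij}\in\Y$ be orthonormal, let $N_\sigma=n_1n_2\to\infty$, and suppose that
\begin{equation}\label{eq:blocks}
v_{ij}=\sqrt{r_i}\,e_i+\sqrt{1-r_i}\,e_{ij},\qquad 1\le i\le n_1,\quad1\le j\le n_2 .
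\end{equation}
First take $r_i=r$ and $n_1=N_\sigma^{\vartheta+o(1)}$ with $0<\vartheta<r<1$. This is the covariance of a two-level random energy model \cite{derrida}. Let $S$ contain $\lfloor n_1^{(1-r)/r}\rfloor$ elements of each block. Choosing first the best $e_i$ and then the best $e_{ij}$ in that block, we get
\[
w(S)\ge(1+o(1))\Big(\sqrt r+\frac{1-r}{\sqrt r}\Big)\sqrt{2\log n_1}\asymp\sqrt{2\log|S|}.
\]
So $D(S)=o(\log|S|)$. The mean squared correlation in $S$ is at most $1/n_1$, and Theorem \ref{thm:window} applies. A scan over the $e_i$ gives the matching upper bound. Hence $\mu_\sigma^*\asymp\sqrt{2\sigma^2(\vartheta/r)\log N_\sigma}$, whereas \eqref{eq:pwm} has the factors $\vartheta$ and $1$ in place of $\vartheta/r$.

\subsubsection*{The exponent $1/2$ is optimal}

Fix $c\in(0,1/2)$ and let $n\to\infty$. In \eqref{eq:blocks} take
\[
n_1=\lceil n^{1/2-c}\rceil,\qquad n_2=\lceil n^{1/2+c}\rceil,\qquad r_1=1/\log n_2,\qquad r_i=1-1/n\quad(i\ge2).
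\]
Then $B_\sigma\le M_\sigma=n_2\asymp N_\sigma^{1/2+c}$. Let $\mu_\sigma=\sigma\sqrt{2\vartheta\log n}$ with $|\vartheta-1/2|<c$.

For the first block $S$, Jensen's inequality gives $w(S)\ge\sqrt{1-r_1}\,w_{n_2}$. So eventually $w(S)\geq\mu_\sigma/\sigma$, and $D(S)\le r_1w_{n_2}^2\to2$. Theorem \ref{thm:main} yields $\liminf\gamma_\sigma(\mu_\sigma)>0$.

Now fix $\vartheta'\in(1/2-c,\vartheta)$, and reject $H_0$ if $|\langle Y_\sigma,e_1\rangle|>\sigma$ or $\max_{i\ge2}|\langle Y_\sigma,e_i\rangle|>\sigma\sqrt{2\vartheta'\log n}$. With $h^2=2\vartheta/(1/2+c)$, this test shows that
\[
\limsup\gamma_\sigma(\mu_\sigma)\le\Prob(|G|>1)+\Prob(|h+G|\le1)<1 .
\]
Both statements hold for a whole interval of values $\vartheta$. Therefore no detection boundary exists.

\section{Discussion}\label{sec:disc}

The formula $\sqrt{2\sigma^2\log N}$ describes the detection boundary of every dictionary that has one, provided that $N$ is the effective cardinality. If there is no boundary, the effective cardinalities for large and small $\Delta$ still determine the two ends of the transition.

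Some questions remain. We do not know whether the logarithmic term in \eqref{eq:main} is necessary. The minimum in \eqref{eq:tau} runs over all subsets, and our upper bound passes through a least favourable prior, so we make no claim about computational efficiency. Finally, outside of cases such as \eqref{eq:profile}, we have not determined the limit of $\gamma_\sigma$ inside the critical window.

\section{Proofs}\label{sec:proofs}

We divide the data by $\sigma$, write $a=\mu/\sigma$, and drop the index $\sigma$. The errors $\gamma(a)$ and $\beta_\alpha(a)$ are regarded as functions of $a$. Asymptotic statements are proved along arbitrary sequences $\sigma\to0$, so we may pass to subsequences. The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants that depend only on $\alpha$. For $K\subseteq V$ we write $\Prob(K)=\Prob(Z\in K)$ and $\Prob_\theta(K)=\Prob(\theta+Z\in K)$.

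\subsection{Auxiliary results}

Let $p(s)=\Prob(|G|>s)$, and define $t_m\geq0$ by $p(t_m)=1/m$. For both scalar fields we have $s\le-p'(s)/p(s)\le s+1$. Hence
\begin{equation}\label{eq:hazard}
t^2-s^2\le2\log\frac{p(s)}{p(t)}\le t^2-s^2+2(t-s),\qquad0\le s\le t .
\end{equation}
In particular, $p(s+y/s)\le e^{-y}p(s)$ for $y\ge0$, and $\E(|G|-s)_+\le p(s)/s$. As $s\to\infty$, both inequalities become asymptotic equalities, the first one for every fixed $y\in\R$.

We use three classical inequalities.
\begin{itemize}
\item Ehrhard's inequality \cite{ehrhard} implies that $s\mapsto\Phi^{-1}(\Prob(sK))$ is concave on $(0,\infty)$ for convex $K$.
\item The Gaussian correlation inequality \cite{royen} states that $\Prob(K\cap K')\ge\Prob(K)\Prob(K')$ for symmetric convex sets $K,K'$. For $S'\subseteq S$ and $s>0$ it gives, with $T_\emptyset=0$,
\begin{equation}\label{eq:sidak}
1\le\frac{\Prob(T_{S'}\le s)}{(1-p(s))^{|S'|}}\le\frac{\Prob(T_S\le s)}{(1-p(s))^{|S|}} .
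\end{equation}
For $\K=\R$ this goes back to \v{S}id\'ak \cite{sidak}.
\item Let $\tilde Z$ be an independent copy of $Z$, and let $f_1,f_2\ge0$. If $r,p_1,p_2\in(0,1)$ satisfy $(1-p_1)(1-p_2)\ge r^2$, then reverse hypercontractivity \cite{borell,mos} states that
\begin{equation}\label{eq:borell}
\E f_1(Z)f_2\big(rZ+\sqrt{1-r^2}\tilde Z\big)\ge\big(\E f_1(Z)^{p_1}\big)^{1/p_1}\big(\E f_2(Z)^{p_2}\big)^{1/p_2}.
\end{equation}
\end{itemize}

Call $K\subseteq V$ \emph{regular} if it is closed, convex and invariant under multiplication by scalars of modulus one. On regular sets, shifting by $av_k$ can be compared with conditioning on the value of $|X_k|$.

\begin{lemma}\label{lm:regular}
Let $K$ be regular. There are non-increasing functions $q_k:[0,\infty)\to[0,1]$ such that, for all $\delta\in\K$ and all measurable $f\ge0$,
\begin{equation}\label{eq:q}
\Prob_{\delta v_k}(K)=\E q_k(|\delta+G|),\qquad\E\big[\one_Kf(|X_k|)\big]=\E\big[q_k(|G|)f(|G|)\big].
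\end{equation}
If $|S|=m$, $s>0$ and $W=\#\{k\in S:|X_k|>s\}$, then
\begin{equation}\label{eq:cover}
\frac1m\sum_{k\in S}\Prob_{av_k}(K)\ge\Prob(|a+G|\le s)\,\frac{\E[\one_KW]}{m\,p(s)} .
\end{equation}
\end{lemma}

\begin{proof}
The vector $Z^\perp=Z-X_kv_k$ is independent of $X_k$, and its law is invariant under scalars of modulus one. So $\Prob(\zeta v_k+Z^\perp\in K)$ is a function $q_k(|\zeta|)$ of the modulus of $\zeta\in\K$. Marginals of log-concave functions are log-concave \cite{prekopa}. Hence this function is even and log-concave in $\zeta\in\R$, and $q_k$ is non-increasing. Conditioning on $X_k$ gives \eqref{eq:q}. It follows that $\Prob_{av_k}(K)\ge q_k(s)\Prob(|a+G|\le s)$ and $\Prob(K\cap\{|X_k|>s\})\le q_k(s)p(s)$. Summing over $k\in S$ proves \eqref{eq:cover}.
\end{proof}

For a prior $\pi$ on $I$, let $\theta=a\omega v_k$, where $k\sim\pi$ and $\omega$ is independent and uniform on $\{\omega\in\K:|\omega|=1\}$. The density of $\theta+Z$ with respect to the law of $Z$ is
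\[
L_{\pi,a}=\sum_k\pi_k\,\ell_a(|X_k|),\qquad\ell_a(r)=\E\exp\big(ar\Re\omega-a^2/2\big).
\]
Its sublevel sets are regular. If $\theta'$ is an independent copy of $\theta$, then $\E L_{\pi,a}^2=\E\exp(\Re\langle\theta,\theta'\rangle)$. The next lemma is standard.

\begin{lemma}\label{lm:minimax}
Let $a>0$. Both $\gamma(a)$ and $\beta_\alpha(a)$ are attained by tests with regular acceptance regions, and
\[
\gamma(a)=\max_\pi\E\min(1,L_{\pi,a}),\qquad\beta_\alpha(a)=\max_\pi\ \min_{K:\,\Prob(K^c)\le\alpha}\E[\one_KL_{\pi,a}] .
\]
\end{lemma}

\begin{proof}
Replace the alternative by the $N$ laws with densities $\ell_a(|X_k|)$, and admit randomized tests. This cannot increase the minimax errors. The tests (of level $\alpha$, in the second case) form a convex weak-$*$ compact set, so the minimax theorem yields a saddle point $(\phi,\pi)$. The function $L_{\pi,a}$ is real analytic and not constant, so its level sets are null sets. By the Neyman--Pearson lemma, $\phi$ accepts, up to a null set, exactly on a sublevel set $K$ of $L_{\pi,a}$, and the value of the game is as stated. By \eqref{eq:q}, $\Prob_{\delta v_k}(K)$ is a non-increasing function of $|\delta|$. Hence this test has the same errors in the original problem.
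\end{proof}

We now relate the deficit to the loss in the union bound at a quantile of $T_S$.

\begin{lemma}\label{lm:quantile}
Let $|S|=m$, and define $g(x)$ by $\Prob(T_S\le g(x))=\Phi(x)$. Put $d=(t_m^2-g(0)^2)_+^{1/2}$. For all $x\in\R$,
\begin{align}
|g(x)^2-g(0)^2|&\le5|x|(|x|+d+2),\label{eq:g2}\\
|g(x)-w(S)|+\Big|\sqrt{2\log_+\big(m\,p(g(x))\big)}-\sqrt{D(S)}\Big|&\le C(1+|x|).\label{eq:gD}
\end{align}
Furthermore, $|w_m^2-t_m^2|\le C$ and
\begin{equation}\label{eq:wlog}
\big|w(S)-\sqrt{2\log m}\big|\le C+\sqrt{D(S)} .
\end{equation}
\end{lemma}

\begin{proof}
Write $t=t_m$. The function $g$ is positive and increasing, and it is convex by Ehrhard's inequality. The union bound gives $1-\Phi(x)\le p(g(x))/p(t)$. By \eqref{eq:hazard},
\begin{equation}\label{eq:gup}
g(x)^2\le t^2-2\log(1-\Phi(x))\le t^2+(x+2)^2,\qquad x\ge0 .
\end{equation}
An increasing convex function of this growth is $1$-Lipschitz. Since $T_S$ has the law of $g(\zeta)$ with $\zeta\sim\mathcal N(0,1)$, we get $|g(x)-w(S)|\le1+|x|$ and $\operatorname{Var}T_S\le1$.

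Put $y=|x|+d+2$. The function $g^2$ is convex and increasing, so for $x\neq0$
\[
0\le\frac{g(x)^2-g(0)^2}{x}\le\frac{g(y)^2-g(0)^2}{y}\le\frac{d^2+(y+2)^2}{y}\le5y .
\]
This is \eqref{eq:g2}. By \eqref{eq:gup}, $|t^2-g(0)^2-d^2|\le4$. Integrating \eqref{eq:g2} and using the variance bound, we obtain
\[
|t^2-w(S)^2-d^2|\le C(1+d).
\]
For an orthonormal system, $\Prob(T_S\le t)=(1-1/m)^m<1/2$, so $d=0$. This gives $|w_m^2-t^2|\le C$, and then $|D(S)-d^2|\le C(1+d)$ for general $S$.

For $z\ge0$ and $u>0$, the inequality $|z^2-d^2|\le u(u+d)$ implies $|z-d|\le2u$. We apply this to $z=\sqrt{D(S)}$ and, by \eqref{eq:g2}, to $z=z(x):=(t^2-g(x)^2)_+^{1/2}$. It follows that $|z(x)-\sqrt{D(S)}|\le C(1+|x|)$. By \eqref{eq:hazard},
\[
z(x)\le\sqrt{2\log_+\big(m\,p(g(x))\big)}\le z(x)+1,
\]
which proves \eqref{eq:gD}. Finally, \eqref{eq:wlog} follows from $0\le w_m-w(S)\le\sqrt{D(S)}$, from $|w_m-t|\le C$, and from $t\le\sqrt{2\log m}\le t+1$.
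\end{proof}

\begin{lemma}\label{lm:gumbel}
Consider a sequence of sets $S$ with $m=|S|\to\infty$, and let $t=t_m$. Then $D(S)\to0$ if and only if
\[
F(y):=\Prob(T_S\le t+y/t)\to\exp(-e^{-y})\qquad\text{for all }y\in\R .
\]
\end{lemma}

\begin{proof}
Let $F_0$ be the corresponding function for an orthonormal system. Then $F_0(y)\to\exp(-e^{-y})$, and $F\ge F_0$ by \eqref{eq:sidak}. Since $w_m\le w_m+w(S)\le2w_m$ and $w_m/t\to1$, we have $D(S)\to0$ if and only if
\[
t\,(w_m-w(S))=\int_\R\big(F(y)-F_0(y)\big)\,dy\to0 .
\]
If the integral tends to zero, then $F$ converges as claimed, because $F$ is monotone and the limit of $F_0$ is continuous.

Conversely, suppose that $F$ converges. Then $g(0)^2-t^2$ is bounded. By \eqref{eq:g2}, $t|g(x)-t|\le|g(x)^2-t^2|$ is at most a fixed multiple of $1+x^2$. So $t(T_S-t)$ is uniformly integrable, and $t(w(S)-t)$ converges to the mean of the limit law. The same holds for $t(w_m-t)$, and the difference tends to zero.
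\end{proof}

To pass from priors to sub-dictionaries we use the statistics
\[
\Lambda_s=\sum_k\pi_k\one\{|X_k|>s\},\qquad H_s=\int_s^\infty\Lambda_r\,dr=\sum_k\pi_k(|X_k|-s)_+ .
\]
The sublevel sets of $H_s$ are regular. If $S$ is the set of values taken by $m$ independent draws from $\pi$, and $\E_S$ is the expectation over these draws, then
\begin{equation}\label{eq:sample}
\E_S\,\Prob(T_S\le s)=\E(1-\Lambda_s)^m .
\end{equation}

\subsection{Proofs for Section \ref{sec:general}}

\subsubsection{Proof of the upper bound for the type II error}

\begin{proof}[Proof of the first inequality in \eqref{eq:main}]
We may assume that $\tau\ge2$. A singleton in \eqref{eq:tau} shows that $\tau\le a$. Put $\eta=\alpha/(2\tau)$ and $x=\Phi^{-1}(1-\eta/2)$, so that $0\le x\le C_\alpha\sqrt{\log\tau}$.

If $\Prob(T_S>s)\ge\eta/2$ for some set $S$ and some $s>0$, then $s\le g(x)$. By \eqref{eq:gD} and the triangle inequality in $\R^2$, this implies
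\begin{equation}\label{eq:taubound}
\tau\le\Big(2\log_+\big(|S|\,p(s)\big)+(a-s)_+^2\Big)^{1/2}+C_1(1+x)
\end{equation}
with an absolute constant $C_1$. Let $\tau'=\tau-C_1(1+x)-1$. If $\tau'\le2$, the claim is trivial for large $C_\alpha$. So assume that $\tau'>2$, and put $J=\lfloor\tau'\rfloor$. Let $\pi$ attain the maximum for $\beta_\alpha(a)$ in Lemma \ref{lm:minimax}.

\paragraph{One test for each height.} Fix $j\in\{0,\dots,J\}$ and set
\[
s=a-j\ge1,\qquad\lambda=e^{(\tau'^2-j^2)/2}\ge1,\qquad m=\lfloor\lambda/p(s)\rfloor\ge\frac{\lambda}{2p(s)} .
\]
Every $S$ with $|S|\le m$ satisfies $\Prob(T_S>s)<\eta/2$, since otherwise \eqref{eq:taubound} would give $\tau\le\tau-1$. On the event $\{\Lambda_s\ge1/m\}$ we have $(1-\Lambda_s)^m\le1/2$. Thus \eqref{eq:sample} yields $\Prob(\Lambda_s\ge1/m)\le\eta$.

Let $y=\log(\lambda/\eta)$, so that $0\le y\le C_\alpha\tau^2$. Then
\[
H_s\le\frac ys\,\Lambda_s+H_{s+y/s},\qquad\E H_{s+y/s}\le\frac{e^{-y}p(s)}s=\eta\,\frac{p(s)}{\lambda s}.
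\]
By Markov's inequality, the regular set
\[
K_j=\Big\{H_s\le(2y+1)\frac{p(s)}{\lambda s}\Big\}
\]
satisfies $\Prob(K_j^c)\le2\eta$.

\paragraph{Combining the tests.} The set $K=\bigcap_{j=0}^JK_j$ is regular, and $\Prob(K^c)\le2\eta(J+1)\le\alpha$. Let $q=\sum_k\pi_kq_k$, with the functions $q_k$ that belong to $K$. By Lemma \ref{lm:minimax} and \eqref{eq:q},
\[
\beta_\alpha(a)\le\E q(|a+G|).
\]
With $j,s,\lambda,y$ as above, \eqref{eq:q}, the monotonicity of $q$ and \eqref{eq:hazard} give
\[
(2y+1)\frac{p(s)}{\lambda s}\ge\E[\one_KH_s]=\E\big[q(|G|)(|G|-s)_+\big]\ge q(s+1)\,\frac{p(s+\frac1{2s})-p(s+\frac1s)}{2s}\ge q(s+1)\frac{p(s)}{Cs}.
\]
Therefore
\[
q(a-j+1)\le C_\alpha\tau^2e^{(j^2-\tau'^2)/2},\qquad j=0,\dots,J .
\]
We split the range of $|a+G|$ at the points $a-j+1$ and use $\Prob(|a+G|<a+u)\le\Phi(u)$. This gives
\[
\beta_\alpha(a)\le q(a+1)+\sum_{j=1}^J\Phi(2-j)\,q(a-j+1)+\Phi(1-J).
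\]
Here $\Phi(2-j)\le e^{2j-j^2/2}$ and $\Phi(1-J)\le e^{-(\tau'-2)^2/2}$. Hence $\beta_\alpha(a)\le C_\alpha\tau^3e^{-(\tau'-2)^2/2}$, and
\[
\sqrt{2\log(1/\beta_\alpha(a))}\ge\tau'-2-\sqrt{2\log(C_\alpha\tau^3)} .
\]
The claim follows from the definition of $\tau'$.
\end{proof}

\subsubsection{Proof of the lower bound for the type II error}

\begin{proof}[Proof of the second inequality in \eqref{eq:main}]
Let $S$ attain the minimum in \eqref{eq:tau}, and let $K$ be the regular acceptance region of an optimal test of level $\alpha$. Choose $s$ with $\Prob(T_S>s)=(1+\alpha)/2$. In \eqref{eq:cover} we then have
\[
\E[\one_KW]\ge\Prob(K\cap\{T_S>s\})\ge(1-\alpha)/2 .
\]
Since $T_S\geq|X_k|$ for $k\in S$, we have $s\ge s_0:=p^{-1}((1+\alpha)/2)>0$. The ball $\{|\zeta|\le s\}$ in $\K$ contains a ball of radius $s_0$ whose points are within distance $(a-s)_++2s_0$ of $a$. Thus
\begin{equation}\label{eq:ball}
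\Prob(|a+G|\le s)\ge C_\alpha^{-1}\exp\Big(-\tfrac12\big((a-s)_++2s_0\big)^2\Big).
\end{equation}
Now \eqref{eq:cover} and \eqref{eq:gD} yield
\begin{align*}
2\log\frac1{\beta_\alpha(a)}&\le C_\alpha+2\log_+\big(|S|\,p(s)\big)+\big((a-s)_++2s_0\big)^2\\
&\le C_\alpha+\big(\sqrt{D(S)}+C_\alpha\big)^2+\big((a-w(S))_++C_\alpha\big)^2 .
\end{align*}
By the triangle inequality, the square root of the right-hand side is at most $\tau+C_\alpha$.

The last assertion of Theorem \ref{thm:main} follows from \eqref{eq:main}, because $\gamma(a)\le\alpha+\beta_\alpha(a)$ for every $\alpha$, and $\beta_{1/2}(a)\le\gamma(a)$ whenever $\gamma(a)\le1/2$.
\end{proof}

\subsubsection{Proof of the criterion for indistinguishability}

\begin{proof}[Proof of Theorem \ref{thm:indist}]
We begin with sufficiency. By a diagonal argument there are sets $S$ with $D(S)\to0$ and $w(S)-a\to\infty$. Then $m=|S|\to\infty$ and $t_m-a\to\infty$.

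Fix $\lambda>0$, let $s=t_m-(\log\lambda)/t_m$, and let $W$ be as in Lemma \ref{lm:regular}. We have $mp(s)\to\lambda$. By Lemma \ref{lm:gumbel}, the right-hand side of \eqref{eq:sidak} tends to $1$. Hence $\Prob(T_{S'}\le s)=(1+o(1))(1-p(s))^{|S'|}$, uniformly in $S'\subseteq S$. Average this over a random set $S'$ that contains each element of $S$ independently with probability $u\in[0,1]$. We obtain
\[
\E(1-u)^W=(1+o(1))\big(1-up(s)\big)^m\to e^{-u\lambda}.
\]
So $W$ converges in law to a Poisson variable $W_\lambda$ with mean $\lambda$. Let $K$ be a regular acceptance region that attains $\gamma(a)$. By \eqref{eq:cover},
\[
\gamma(a)\ge\Prob(K^c)+\Prob(|a+G|\le s)\frac{\E[\one_KW]}{mp(s)}\ge\Prob(|a+G|\le s)\,\E\min\Big(1,\frac W{mp(s)}\Big).
\]
The right-hand side tends to $\E\min(1,W_\lambda/\lambda)\ge1-\lambda^{-1/2}$. Since $\lambda$ is arbitrary, $\gamma(a)\to1$.

For necessity, assume that $\gamma(a)\to1$, and let $\pi$ attain the maximum for $\gamma(a)$ in Lemma \ref{lm:minimax}. Passing to a subsequence, we may assume that $a$ has a limit in $(0,\infty]$.

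\paragraph{Bounded amplitudes.} Suppose that the limit is finite. We have $\E|L_{\pi,a}-1|\to0$ and $\E L_{\pi,a}^3\le e^{3a^2}$, so $\E L_{\pi,a}^2\to1$. The variable $\Re\langle\theta,\theta'\rangle$ is symmetric, and therefore
\[
\E L_{\pi,a}^2=\E\cosh\big(\Re\langle\theta,\theta'\rangle\big)\ge1+\frac{a^4}4\sum_{k,l}\pi_k\pi_l|\rho_{kl}|^2 .
\]
Thus the last sum tends to zero. For fixed $m$, sampling from $\pi$ now produces sets $S$ of size $m$ whose Gram matrices tend to the identity. For these sets $w(S)\to w_m$. Since $w_m$ is unbounded in $m$, we get $\tau(a+x)\to0$ for every $x$.

\paragraph{Large amplitudes: concentration of $H_s$.} Suppose that $a\to\infty$. We claim that
\begin{equation}\label{eq:Hconc}
\E\Big|\frac{H_s}{\E H_s}-1\Big|\to0\qquad\text{whenever }s=a+O(1).
\end{equation}
Consider the regular set $K=\{H_s\le\E H_s\}$, and put $q=\sum_k\pi_kq_k$ and $\psi(r)=\Prob(K)-q(r)$. The function $\psi$ is non-decreasing, and $|\psi|\le1$. Moreover, $\psi(r)\ge-p(r)$, because $\Prob(K)=\E q(|G|)\ge q(r)(1-p(r))$. By the choice of $\pi$,
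\[
1-\gamma(a)\ge\Prob(K)-\E[\one_KL_{\pi,a}]=\E\psi(|a+G|)\ge\psi(s+1)_+\,\Prob(|a+G|\ge s+1)-\E p(|a+G|).
\]
The probability on the right is bounded away from zero, and the last term tends to zero. Hence $\psi(s+1)_+\to0$. On the other hand, by \eqref{eq:q},
\[
\frac12\E\Big|\frac{H_s}{\E H_s}-1\Big|=\Prob(K)-\frac{\E[\one_KH_s]}{\E H_s}=\frac{\E\big[\psi(|G|)(|G|-s)_+\big]}{\E(|G|-s)_+}\le\psi(s+1)_++\frac{2p(s+1)}{\E(|G|-s)_+}.
\]
The last fraction tends to zero by \eqref{eq:hazard}. This proves \eqref{eq:Hconc}.

\paragraph{Large amplitudes: choice of $S$.} Fix $x>0$ and let $s=a+x$. For every $y\in\R$, \eqref{eq:Hconc} gives
\[
\int_y^\infty\frac{\Lambda_{s+z/s}}{p(s)}\,dz=\frac{sH_{s+y/s}}{p(s)}\to e^{-y}\qquad\text{in probability}.
\]
The integrand is non-increasing in $z$. Taking difference quotients, we conclude that $\Lambda_{s+y/s}/p(s)\to e^{-y}$ in probability.

Let $S$ arise from $m=\lfloor1/p(s)\rfloor$ independent draws from $\pi$, and put $F_S(y)=\Prob(T_S\le s+y/s)$. By \eqref{eq:sample}, $\E_SF_S(y)\to\exp(-e^{-y})$. By \eqref{eq:sidak}, every realization satisfies
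\[
F_S(y)\ge\big(1-p(s+y/s)\big)^m\to\exp(-e^{-y}).
\]
Hence $F_S(y)\to\exp(-e^{-y})$ in probability. We can therefore choose realizations for which this convergence holds for all rational $y$, and then, by monotonicity, uniformly in $y$.

For these sets, $(1-p(s))^{|S|}\le F_S(0)\to e^{-1}$ and $|S|\le m$. Thus $|S|\,p(s)\to1$, which means that $t_{|S|}=s+o(1/s)$. Lemma \ref{lm:gumbel} gives $D(S)\to0$, and Lemma \ref{lm:quantile} then gives $w(S)=s+o(1)$. Consequently $\tau(a+x)\to0$.
\end{proof}

\subsubsection{Remaining proofs}

\begin{proof}[Proof of Corollary \ref{cor:boundary}]
By \eqref{eq:wlog}, the number $b(\Delta)$ differs from $\max\{w(S):D(S)\le\Delta\}$ by at most $C+\sqrt\Delta$. So $\tau(a)$ is bounded along a subsequence if and only if, for some $\Delta$, $a-b(\Delta)$ is bounded from above along it. Likewise, $\tau(a+x)\to0$ for all $x$ if and only if $b(\Delta)-a\to\infty$ for all $\Delta>0$. Parts (1) and (2) now follow from Theorems \ref{thm:main} and \ref{thm:indist}.

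If $\sigma a^*$ is a detection boundary, then $a^*\to\infty$, because $2a^*\geq\tau(2a^*)\to\infty$. By (1) and (2), for all $\Delta$ and $\eps$ we eventually have $(1-\eps)a^*\le b(\Delta)\le(1+\eps)a^*$. Conversely, if $b(1)\to\infty$ and $b(\Delta)\asymp b(1)$ for all $\Delta$, then (1) and (2) show that $\sigma b(1)$ is a detection boundary.
\end{proof}

\subsection{Proofs for Section \ref{sec:weak}}

For $r\in[0,1]$ let $U_rf(z)=\E f(rz+\sqrt{1-r^2}\tilde Z)$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $Z$. The operator $U_r$ is self-adjoint, preserves positivity and expectations, and multiplies the Hermite component of degree $j$ by $r^j$. Also, $U_rL_{\pi,a}=L_{\pi,ra}$.

\subsubsection{Proof of the non-asymptotic lower bound}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Let $a$ be the median of $T_S$, and put
\[
b=\sqrt{2\log m},\qquad\lambda=\frac c2\log m,\qquad\eps=\frac x{6b}\in(0,1),\qquad\text{so that}\quad\eps^2\lambda=\frac{cx^2}{144}.
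\]
By \eqref{eq:gD}, \eqref{eq:wlog} and \eqref{eq:gup}, we have $b-x/2\le a\le b+2$ if $C_c$ is large enough. Since $b>C_c$, we may also assume that $a^4m^{-c}\le e^{-\lambda}$.

\paragraph{Choice of the prior.} Let $\pi_0$ be uniform on $S$, and let $K=\{L_{\pi_0,a}\le4\}$. Then $\Prob(K\cap\{T_S>a\})\ge1/4$. We apply \eqref{eq:cover} with $s=a$. As in \eqref{eq:ball}, $\Prob(|a+G|\le a)\ge1/C$. Together with \eqref{eq:gD}, this gives
\[
\frac1m\sum_{k\in S}\Prob_{av_k}(K)\ge2\eta,\qquad\text{where }\eta=e^{-C(1+D(S))}.
\]
So at least $\eta m$ indices $k\in S$ satisfy $\Prob_{av_k}(K)\ge\eta$. Let $\pi$ be uniform on these indices, and let $\theta,\theta'$ be independent signals of amplitude $a$ drawn from $\pi$ as before. Write $L_u=L_{\pi,u}$, $\chi=\Re\langle\theta,\theta'\rangle$ and $h=\log(4/\eta)$. Then
\begin{equation}\label{eq:prior}
L_a\le e^h\ \text{ on }K,\qquad\Prob_\theta(K)\ge e^{-h}\ \text{ almost surely},\qquad\E\chi^2\le a^4\eta^{-2}m^{-c}\le e^{2h-\lambda}.
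\end{equation}
If $C_c$ is large enough, we also have $\eps^2\lambda\ge32h$.

\paragraph{Moments at smaller amplitudes.} We claim that for $r>0$ and $Q>1$ with $r^2Q<1$,
\begin{equation}\label{eq:renyi}
\frac1{Q-1}\log\E L_{ra}^Q\le\frac{2h}{1-r^2Q}.
\end{equation}
Let $\phi=L_{ra}^Q$, which is integrable. Apply \eqref{eq:borell} with $f_1=\one_K(\theta+\cdot)$, $f_2=\phi(r\theta+\cdot)$, $p_1=1-r^2Q$ and $p_2=1-1/Q$. Averaging over $\theta$ and using Jensen's inequality, we find
\[
e^h\,\E\phi\ge\E[L_a\one_KU_r\phi]\ge e^{-h/p_1}\big(\E[L_{ra}\phi^{p_2}]\big)^{1/p_2}=e^{-h/p_1}(\E\phi)^{Q/(Q-1)} .
\]
This proves \eqref{eq:renyi}.

The choice $r=1/2$, $Q=2$ gives $\E e^{\chi/4}\le e^{4h}$. From now on let $r=e^{-\eps}$ and $Q=e^\eps$. Then the right-hand side of \eqref{eq:renyi} is at most $4h/\eps\le\eps\lambda/8$. By Markov's inequality, the truncation $\tilde L=L_{ra}\one\{L_{ra}\le e^{\eps\lambda/4}\}$ satisfies
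\begin{equation}\label{eq:mass}
1-\E\tilde L\le e^{-(Q-1)\eps\lambda/4}\,\E L_{ra}^Q\le e^{-\eps^2\lambda/8}.
\end{equation}

\paragraph{Comparison with a function bounded by one.} Let $f_\theta(z)=\one\{L_{ra}(r\theta+z)\le e^{\eps\lambda/4}\}$, and let $\psi=\E_\theta f_\theta$ be its average over $\theta$. Then $0\le\psi\le1$, $\E\psi=\E\tilde L$, and
\begin{equation}\label{eq:norm1}
\|\tilde L-\psi\|^2\le\E\tilde L^2+\E\psi^2\le2e^{\eps\lambda/4}.
\end{equation}
Put $Y=(Z+\sqrt8\tilde Z)/3$, which is standard Gaussian. For fixed $\theta$, let $e_\theta$ be the density of $\tilde Z+r\theta/\sqrt8$ with respect to the law of $\tilde Z$. For every bounded measurable $\varphi$,
\[
\E\big[\varphi\,U_{1/3}(\tilde L-\psi)\big]=\E\big[f_\theta(Z)\big(\varphi(Y+r\theta/3)-\varphi(Y)\big)\big]=\E\Big[\varphi(Y)\,\E_\theta\big[f_\theta(Z)(e_\theta(\tilde Z)-1)\big]\Big].
\]
By duality, $\|U_{1/3}(\tilde L-\psi)\|^2$ is at most the second moment of the inner expectation. As $Z$ and $\tilde Z$ are independent, this yields
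\begin{equation}\label{eq:norm2}
\begin{aligned}
\|U_{1/3}(\tilde L-\psi)\|^2&\le\E\big[f_\theta(Z)f_{\theta'}(Z)(e^{r^2\chi/8}-1)\big]\le\E\big[|\chi|e^{\chi/8}\big]\\
&\le\big(\E\chi^2\,\E e^{\chi/4}\big)^{1/2}\le e^{3h-\lambda/2}\le e^{\eps\lambda/4-\lambda/2}.
\end{aligned}
\end{equation}

\paragraph{Interpolation.} Let $U=U_{3^{-\eps}}$. H\"older's inequality in the Hermite expansion, together with \eqref{eq:norm1} and \eqref{eq:norm2}, gives
\[
\|U(\tilde L-\psi)\|^2\le\|U_{1/3}(\tilde L-\psi)\|^{2\eps}\,\|\tilde L-\psi\|^{2(1-\eps)}\le2e^{-\eps\lambda/4}.
\]
For $a'=(3e)^{-\eps}a$ we have $L_{a'}\ge U\tilde L$. Since $U\psi\le1$, Lemma \ref{lm:minimax} and \eqref{eq:mass} show that
\[
\gamma(a')\ge\E\min(U\psi,U\tilde L)=\E\tilde L-\tfrac12\E|U(\tilde L-\psi)|\ge1-2e^{-\eps^2\lambda/8}.
\]
Finally, $a'\ge(1-3\eps)(b-x/2)\ge b-x$, and $\gamma$ is non-increasing.
\end{proof}

\subsubsection{Remaining proofs}

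\begin{proof}[Proof of Lemma \ref{lm:rank}]
Split the positive semi-definite matrix $\Gamma=(\Re\rho_{kl})$ into its entrywise positive and negative parts $\Gamma^+$ and $\Gamma^-$. For a real vector $z$, let $|z|$ be the vector of its moduli. Since $|z|^T\Gamma|z|\ge0$,
\[
z^T\Gamma z\le|z|^T(\Gamma^++\Gamma^-)|z|\le2|z|^T\Gamma^+|z|\le2M\,z^Tz .
\]
Hence $\sum_l(\Re\langle y,v_l\rangle)^2\le2M$ for every unit vector $y$. Taking $y=v_k$ and, if $\K=\C$, also $y=iv_k$, we get $B\le4M$.

As $s\to\infty$, we have $\Prob(|a+G|\le s)=\Phi(s-a)+o(1)$ uniformly in $a\geq0$. Fix $\eps>0$. The test that rejects if $\max_k|\langle Y_\sigma,v_k\rangle|/\sigma>\sqrt{2\log N}+\eps$ has level $o(1)$ by the union bound. Its type II error is at most $\Phi(\sqrt{2\log N}+\eps-a)+o(1)$.

For the lower bound, let $s=\sqrt{2\log R}-\eps$ and $f(\zeta)=\ell_a(|\zeta|)\one\{|\zeta|\le s\}$. Then $\E f(G)=\Prob(|a+G|\le s)$, and $f\le e^{as-a^2/2}\le e^{s^2/2}$. After multiplying $v_l$ by a scalar of modulus one, the pair $(X_k,X_l)$ has correlation $|\rho_{kl}|$. Since $f$ is even, it has no Hermite component of degree one. Therefore
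\[
\operatorname{Cov}\big(f(X_k),f(X_l)\big)\le|\rho_{kl}|^2\,\E f(G)^2\le|\rho_{kl}|^2e^{s^2/2}.
\]
So $N^{-1}\sum_kf(X_k)$ has variance at most $e^{s^2/2}/R\to0$. It is bounded from above by $L_{\pi,a}$ for the uniform prior $\pi$. Lemma \ref{lm:minimax} gives $\gamma(a)\ge\Phi(s-a)-o(1)$. Both bounds follow by letting $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
Every set $S$ of size $m$ satisfies $m^{-2}\sum_{k,l\in S}|\rho_{kl}|^2\le B/m$. In all three parts $R\to\infty$. So Lemma \ref{lm:rank} and Corollary \ref{cor:boundary}(2) show that
\begin{equation}\label{eq:NR}
N(\Delta)\ge R^{1-o(1)}\ge(N/B)^{1-o(1)}\qquad\text{for every fixed }\Delta>0 .
\end{equation}

\textit{(1)} Let $1\le\Delta_\sigma=o(\log N)$ and $\eps\in(0,1)$. We show that $\gamma((1-\eps)b(\Delta_\sigma))\to1$. We may assume that $\log N(\Delta_\sigma)/\log N$ has a limit $\vartheta$. If $\vartheta\le1/2$, the claim follows from Lemma \ref{lm:rank}, because $R\ge N^{1/2-o(1)}$. If $\vartheta>1/2$, it follows from Theorem \ref{thm:window}, applied with $x=\eps b(\Delta_\sigma)$ to a set that attains $N(\Delta_\sigma)$.

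By Corollary \ref{cor:boundary}(2), for every fixed $\Delta>0$ we eventually have $b(\Delta)\ge(1-\eps)b(\Delta_\sigma)$. Constant families $\Delta_\sigma$ are allowed here. Since $b(\Delta)$ is monotone in $\Delta$, we get $b(\Delta)\asymp b(1)\asymp b(\Delta_\sigma)$. Now \eqref{eq:NR} and Corollary \ref{cor:boundary}(3) complete the proof.

\textit{(2)} By Corollary \ref{cor:boundary}, it suffices to show that $b(\Delta)-b(\Delta')$ is bounded for all $\Delta>\Delta'>0$. (Subsequences with $a\to0$ are trivial, since $b(1)\to\infty$.) Suppose that this difference tends to infinity along a subsequence. By \eqref{eq:NR}, eventually $m:=N(\Delta)\ge N^{1/2}$, and so $B/m\le N^{-c}\le m^{-c}$. Theorem \ref{thm:window} with $x=(b(\Delta)-b(\Delta'))/2$ gives $\gamma(b(\Delta')+x)\to1$. This contradicts Corollary \ref{cor:boundary}(2).

\textit{(3)} If $w(I)\asymp\sqrt{2\log N}$, then $D(I)=o(\log N)$. Theorem \ref{thm:window} with $S=I$ and the upper bound of Lemma \ref{lm:rank} show that $\sigma\sqrt{2\log N}$ is a detection boundary. Conversely, if it is one, then $b(1)\asymp\sqrt{2\log N}$ by Corollary \ref{cor:boundary}(3). By \eqref{eq:wlog}, $b(1)-C\le w(I)\le w_N\le\sqrt{2\log N}+C$, which proves the claim.
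\end{proof}

\end{document}
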